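# Short Proofs for the MAP Problem in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of de Campos's theorem that the (partial) maximum a posteriori (MAP) problem has a *Fully Polynomial Time Approximation Scheme* in Bayesian networks of bounded treewidth and bounded cardinality. Earlier proofs propagate sets of candidate tables, prune them on a grid, and track the accumulated error. We show instead that ordinary variable elimination, with its tables stored up to symmetry, computes the sum of the $k$-th powers of all the candidate probabilities exactly, in time polynomial in $k$. A greedy choice and one chain of inequalities then give the theorem. We also reprove the matching hardness results for binary polytrees and for trees, by a reduction that needs no rounding.

## 1. Introduction

Given a Bayesian network (BN) and some evidence, the MAP problem asks for the most probable joint state of a chosen set of variables, with the remaining variables summed out. It is hard to approximate even in polytrees [1]. The main theorem of de Campos [2, Theorem 13] says that a Fully Polynomial Time Approximation Scheme (FPTAS) exists once both the treewidth and the number of states per variable are bounded. His proof sends sets of tables through a binary tree decomposition and keeps one table in each cell of a geometric grid. Mauá, de Campos and Zaffalon [3] give the cleanest version that we know, in the setting of influence diagrams, and a related error analysis appears in [4]. This approach needs one argument to bound the number of surviving tables, which depends on how small an intermediate probability can be, and another to control the error along the tree. Our proof needs neither, because it propagates single tables and computes them exactly. It is given in Section 4 and depends only on Section 2. Section 3 shortens the proofs that the exact problem stays NP-hard under the same bounds [2, Theorems 6 and 10].

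The ingredients are known from other settings. Doucet, Godsill and Robert [5] replicate the hidden variables to raise a marginal to a power, and then sample. Breitner and Skorski [6] express power sums in hidden Markov models through independent copies, with matrices of size exponential in the power. High powers are used to estimate maxima by Barvinok [7], and to estimate the joint spectral radius by Blondel and Nesterov [8] and, with symmetric powers, by Parrilo and Jadbabaie [9]. Storing symmetric tables by counts is standard in lifted inference [10], and our greedy step is the method of conditional expectations [11]. We are not aware of an earlier use of these ideas to obtain an FPTAS for MAP.

## 2. Background

In this section we fix the notation and recall variable elimination, the only tool that the approximation scheme uses.

**Definition 1** *A Bayesian network $\mathcal N$ consists of a directed acyclic graph on variables $V_1,\dots,V_n$ with finite state spaces $\Omega_1,\dots,\Omega_n$, and a rational conditional distribution $p(v_i\mid\pi_i)$ of each $V_i$ for every joint state $\pi_i$ of its parents $\Pi_i$. Its joint distribution is $p(\mathbf v)=\prod_i p(v_i\mid\pi_i)$.*

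We write $\mathrm{size}(\mathcal N)$ for the number of bits in the description of $\mathcal N$. The *family* of $V_i$ is $\{V_i\}\cup\Pi_i$. The *moral graph* joins any two variables that lie in a common family, and the *treewidth* of $\mathcal N$ is the treewidth of this graph. A network is a *polytree* if it has no cycle when the directions of the arcs are ignored, and a *tree* if moreover no variable has two parents.

**Definition 2** *An instance of MAP-$z$-$w$ consists of a BN of treewidth at most $w$ with at most $z$ states per variable, disjoint sets of variables $\mathbf X=\{X_1,\dots,X_m\}$ and $\mathbf E$, and an observed joint state $\mathbf e$ of $\mathbf E$. The task is to find a joint state $\mathbf x$ of $\mathbf X$ that maximizes $p(\mathbf x,\mathbf e)$. Decision-MAP-$z$-$w$ asks whether the maximum exceeds a given rational $r$.*

An FPTAS takes an instance and a rational $\varepsilon>0$, runs in time polynomial in $\mathrm{size}(\mathcal N)$ and $1/\varepsilon$, and returns $\hat{\mathbf x}$ with $(1+\varepsilon)\,p(\hat{\mathbf x},\mathbf e)\ge\max_{\mathbf x}p(\mathbf x,\mathbf e)$. When $p(\mathbf e)>0$, dividing by $p(\mathbf e)$ gives the same guarantee for $p(\mathbf x\mid\mathbf e)$.

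A *factor* is a function of the joint state of a set of variables, called its *scope*. Suppose that we have one factor on each family, and want the sum of their product over all joint states. *Variable elimination* [12] takes the variables $V$ one at a time. It forms the product $F$ of the current factors whose scope contains $V$, and replaces these factors by

$$G=\sum_V F. \tag{1}$$

After $n$ steps only constants remain, and by distributivity their product is the desired sum. If the treewidth is at most $w$, there is an order of the variables in which every $F$ has at most $w+1$ variables in its scope [12]. For fixed $w$, such an order can be found in polynomial time [13]. The order depends only on the graph, and not on the state spaces or the values of the factors.

## 3. Complexity results

The reductions for Theorems 6 and 10 of [2] start from *partition* and use irrational powers of two, so most of their length is spent on rounding errors. We keep the idea, from the first of them, of making the objective a parabola in a product of parameters. We combine it with a variant of the classical encoding of *exact cover* by primes [14, problem SP14], which keeps every number rational.

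**Theorem 3** *Decision-MAP-$2$-$2$ is NP-hard, even in polytrees.*

**Proof** We reduce from *exact cover*, which is NP-hard [14]: *given subsets $A_1,\dots,A_m$ of $\{1,\dots,\ell\}$, can we select some of them so that each element is covered exactly once?* Take the rationals $q_1,\dots,q_\ell$ of Lemma 7 (see the appendix). For $\mathbf x\in\{0,1\}^m$, put

$$t_i=\prod_{j\in A_i}q_j,\qquad t(\mathbf x)=\prod_{i=1}^m t_i^{x_i},\qquad T=\prod_{j=1}^{\ell}q_j>\frac12 .$$

If the sets $A_i$ with $x_i=1$ cover each element $j$ exactly $c_j$ times, then $t(\mathbf x)/T=\prod_j q_j^{c_j-1}$. By Lemma 7, $t(\mathbf x)=T$ if and only if $\mathbf x$ selects an exact cover.

The network has variables $X_1,\dots,X_m$ and $Y_0,\dots,Y_m$, all with states $\{0,1\}$. The variables $X_i$ and $Y_0$ are roots, and for $i\ge1$ the parents of $Y_i$ are $Y_{i-1}$ and $X_i$. This is a polytree, and its moral graph is a chain of triangles, which has treewidth 2. Set

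$$p(x_i)=\mu_i(x_i):=\frac{t_i^{x_i}}{1+t_i},\qquad p(Y_0=1)=\frac1{2T},\qquad p(Y_i=1\mid y_{i-1},x_i)=y_{i-1}\,t_i^{x_i}.$$

The MAP variables are the $X_i$ and the evidence is $Y_m=0$. With $C=\prod_i(1+t_i)^{-1}$, we have $p(\mathbf x)=C\,t(\mathbf x)$ and $p(Y_m=1\mid\mathbf x)=t(\mathbf x)/(2T)$. Hence

$$p(\mathbf x,Y_m=0)=C\,t(\mathbf x)\Big(1-\frac{t(\mathbf x)}{2T}\Big)=\frac{C}{2T}\Big(T^2-\big(t(\mathbf x)-T\big)^2\Big). \tag{2}$$

Let $B$ be the product of the denominators of $T,t_1,\dots,t_m$. Since $B(t(\mathbf x)-T)$ is an integer, the value in Eq. (2) exceeds $r=\frac{C}{2T}(T^2-B^{-2})$ if and only if $t(\mathbf x)=T$. The network and $r$ are computed exactly in polynomial time. $\square$

The result for trees follows by inserting one variable in each link of the chain. The graph obtained is the hidden Markov structure of [2, Theorem 10], where five states are used. Hardness in trees with three states was proved in [15].

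**Theorem 4** *Decision-MAP-$3$-$1$ is NP-hard, even in trees with a hidden Markov structure.*

**Proof** Keep the numbers and the distribution of $Y_0$ from the previous proof. Take the chain $Y_0\to H_1\to Y_1\to\dots\to H_m\to Y_m$, where $H_i$ has states $\{0,1,*\}$, and make $X_i$ a child of $H_i$. The distributions are as follows.

- If $Y_{i-1}=1$, then $H_i$ has distribution $\mu_i$ on $\{0,1\}$. If $Y_{i-1}=0$, then $H_i=*$.
- If $H_i=h\in\{0,1\}$, then $X_i=h$, and $Y_i=1$ with probability $t_i^h$.
- If $H_i=*$, then $X_i$ has distribution $\mu_i$, and $Y_i=0$.

For both values of $y_{i-1}$, summing out $H_i$ gives $\mu_i(x_i)\,p(y_i\mid y_{i-1},x_i)$, with the last factor as in the previous proof. The joint distribution of the $X_i$ and $Y_i$ is therefore unchanged, and the same query and threshold decide *exact cover*. $\square$

## 4. A new algorithm for MAP

MAP is difficult because its maximum does not commute with the sums over the hidden variables. We replace the maximum by a sum of $k$-th powers, so that only sums remain.

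**Lemma 5** *Fix $z$ and $w$. Given an instance of MAP-$z$-$w$ (where $\mathbf X$ may be empty) and an integer $k\ge1$, the sum $\sum_{\mathbf x}p(\mathbf x,\mathbf e)^k$ can be computed exactly in time polynomial in $\mathrm{size}(\mathcal N)$ and $k$.*

**Proof** The sum is the probability that $k$ independent samples from the network agree with each other on $\mathbf X$ and all equal $\mathbf e$ on $\mathbf E$. Write the samples as the rows of an array $M$ with one column per variable. The column of a variable in $\mathbf X$ is *admissible* if it is constant, the column of a variable in $\mathbf E$ is admissible if all its entries are the observed state, and every other column is admissible. Then

$$\sum_{\mathbf x}p(\mathbf x,\mathbf e)^k=\sum_M\prod_{i=1}^n\Phi_i,\qquad \Phi_i=\mathbf 1[\text{column } i\text{ is admissible}]\prod_{a=1}^k p(M_{a,i}\mid M_{a,\Pi_i}). \tag{3}$$

Regard column $i$ as a single variable with state space $\Omega_i^k$. The scope of $\Phi_i$ is then the family of $V_i$, so variable elimination evaluates Eq. (3) with factors of at most $w+1$ columns. We only have to store these factors compactly.

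Each $\Phi_i$ is unchanged when the rows are permuted. Products inherit this symmetry. So do sums over a column, because permuting the rows is a bijection of $\Omega_i^k$. Hence every factor depends only on the *type* $h$ of its argument, where $h(s)$ is the number of rows equal to $s$, for each joint state $s$ of the scope. There are at most $d=z^{w+1}$ such states, and so at most $(k+1)^d$ types. We store one entry per type.

Both steps of the elimination can be done in this form. The type of an array determines the type of any subset of its columns, by adding counts. So an entry of a product $F$ is a product of stored entries. For the sum in Eq. (1), let $N(h)=k!/\prod_s h(s)!$ be the number of arrays of type $h$, and write $h\to g$ if deleting the column of $V$ turns type $h$ into type $g$. Then $G$ is obtained from

$$N(g)\,G(g)=\sum_{h\to g}N(h)\,F(h), \tag{4}$$

which holds because both sides add up $F$ over the arrays that have type $g$ after that column is deleted. Each $N(h)$ and each entry of a $\Phi_i$ costs $O(k)$ arithmetic operations, and each of the $2n$ factors is used once. The total is $O(n(k+1)^{d+1})$ operations.

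To bound the length of the numbers, first multiply all the input probabilities by a common denominator $D\le2^{\mathrm{size}(\mathcal N)}$, and divide the result by $D^{nk}$ at the end. Every entry is then a sum of at most $z^{nk}$ products of at most $nk$ integers from $[0,D]$, so it is an integer of at most $(zD)^{nk}$. Also $N(h)\le k!$. Thus all numbers have polynomially many bits. $\square$

**Theorem 6** *For every fixed $z$ and $w$, there is an FPTAS for MAP-$z$-$w$.*

**Proof** We may assume $m\ge1$. Let $k=m\lceil z/\varepsilon\rceil$. Bernoulli's inequality gives $(1+\varepsilon)^{\lceil z/\varepsilon\rceil}\ge z$, so $(1+\varepsilon)^k\ge z^m$. For $0\le j\le m$, define

$$W(x_1,\dots,x_j)=\sum_{x_{j+1},\dots,x_m}p(x_1,\dots,x_m,\mathbf e)^k .$$

Lemma 5 computes this number when $x_1,\dots,x_j$ are added to the evidence. For $j=1,\dots,m$ in turn, choose $\hat x_j$ to maximize $W(\hat x_1,\dots,\hat x_{j-1},x_j)$. This takes at most $mz$ calls to Lemma 5, so the time is polynomial in $\mathrm{size}(\mathcal N)$ and $1/\varepsilon$.

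At step $j$ we take the largest of at most $z$ numbers whose sum is $W(\hat x_1,\dots,\hat x_{j-1})$. So each step reduces $W$ by a factor of at most $z$, and

$$\max_{\mathbf x}p(\mathbf x,\mathbf e)^k\;\le\;W(\emptyset)\;\le\;z^m\,W(\hat{\mathbf x})\;=\;z^m\,p(\hat{\mathbf x},\mathbf e)^k\;\le\;\big((1+\varepsilon)\,p(\hat{\mathbf x},\mathbf e)\big)^k .$$

Taking $k$-th roots gives the required guarantee. $\square$

## 5. Final remarks

Theorem 6 is Theorem 13 of [2] at full strength. The scheme is deterministic, returns a joint state, and allows any choice of MAP variables, any evidence and any rational parameters, including zeros. Since probabilities are at most one, its additive error is also at most $\varepsilon$. The proof uses no sets of candidates, no grid, no binary decomposition, no lower bound on positive probabilities, no separate case for zeros, and no induction on errors along the tree. Their place is taken by the symmetry of Eq. (3) and the count in Eq. (4).

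The argument also gives slightly more. Its number of arithmetic operations is bounded by a polynomial in $n$ and $1/\varepsilon$ alone, whereas the number of grid cells in [2] grows with the bit length of the probabilities. As in [2], the degree of the polynomial grows with $z^{w+1}$, and we do not claim that the scheme is fast in practice. The bound on $z$ cannot be dropped unless P = NP, by inapproximability results [1; 2, Theorem 9] that we have not revisited.

## Appendix A. The numbers used in the reductions

The following elementary fact is needed only in Section 3.

**Lemma 7** *Given $\ell\ge1$, one can compute in time polynomial in $\ell$ rationals $q_1,\dots,q_\ell\in(0,1)$ such that $\prod_j q_j>1/2$, and such that $\prod_j q_j^{a_j}=1$ with integer exponents only if every $a_j$ is zero.*

**Proof** Let $\rho_1<\dots<\rho_\ell$ be the first $\ell$ primes greater than $2\ell$, and put $q_j=(\rho_j-1)/\rho_j$. These are among the first $3\ell$ primes, so they are $O(\ell\log\ell)$ by Chebyshev's bound, and a sieve finds them in polynomial time. We have $\prod_j q_j\ge1-\sum_j1/\rho_j>1/2$.

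Suppose that some exponent is nonzero, and let $j$ be the largest index with $a_j\ne0$. Apart from the denominator of $q_j$, all the numerators and denominators of $q_1,\dots,q_j$ are smaller than $\rho_j$. So the prime $\rho_j$ has exponent $-a_j\ne0$ in the product, which therefore differs from 1. $\square$

## References

[1] J. D. Park, A. Darwiche. Complexity results and approximation strategies for MAP explanations. *Journal of Artificial Intelligence Research* 21 (2004), 101–133.

[2] C. P. de Campos. New results for the MAP problem in Bayesian networks. arXiv:1007.3884 (2010). Conference version: New complexity results for MAP in Bayesian networks, *IJCAI* 2011, 2100–2106. Theorem numbers refer to the arXiv version.

[3] D. D. Mauá, C. P. de Campos, M. Zaffalon. The complexity of approximately solving influence diagrams. *UAI* 2012. arXiv:1210.4890.

[4] D. D. Mauá, C. P. de Campos. Anytime marginal maximum a posteriori inference. *ICML* 2012. arXiv:1206.6424.

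[5] A. Doucet, S. J. Godsill, C. P. Robert. Marginal maximum a posteriori estimation using Markov chain Monte Carlo. *Statistics and Computing* 12 (2002), 77–84.

[6] J. Breitner, M. Skorski. Analytic formulas for Rényi entropy of hidden Markov models. arXiv:1709.09699 (2017).

[7] A. Barvinok. Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits. *Foundations of Computational Mathematics* 2 (2002), 393–412.

[8] V. D. Blondel, Y. Nesterov. Computationally efficient approximations of the joint spectral radius. *SIAM Journal on Matrix Analysis and Applications* 27 (2005), 256–272.

[9] P. A. Parrilo, A. Jadbabaie. Approximation of the joint spectral radius using sum of squares. *Linear Algebra and its Applications* 428 (2008), 2385–2402.

[10] B. Milch, L. S. Zettlemoyer, K. Kersting, M. Haimes, L. P. Kaelbling. Lifted probabilistic inference with counting formulas. *AAAI* 2008.

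[11] N. Alon, J. H. Spencer. *The Probabilistic Method*. Wiley, 1992.

[12] R. Dechter. Bucket elimination: a unifying framework for reasoning. *Artificial Intelligence* 113 (1999), 41–85.

[13] H. L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM Journal on Computing* 25 (1996), 1305–1317.

[14] M. R. Garey, D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[15] C. P. de Campos. NP-hardness of MAP in ternary tree Bayesian networks. Technical Report IDSIA-06-13, 2013.
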